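# On Transfer Learning of Functional Linear Models from Jointly Informative Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for functional linear regression (FLR) when the source slopes lie within distance $h$ of the target slope in a reproducing kernel Hilbert space (RKHS). Existing guarantees compare each source covariance with that of the target, through commutation, shared eigenfunctions or a similar condition. We ask only that the sources cover the target after pooling. Individual sources may be singular, smoother or rougher than the target, and need not commute. We determine the minimax excess risk up to constants that do not depend on the sample sizes, the radii or the number $T$ of sources. The rate involves a total leverage $\tau\in[1,T]$, and the offset must be learned as if the target sample were $\tau$ times smaller. A difference in smoothness has no effect on the offset term with one source, but changes its exponents with two. The usual pool-then-calibrate estimator can miss the rate by a polynomial factor. We attain it by removing the leading principal components of each source before pooling. The procedure needs no knowledge of the covariances, and an adaptive version adds a nearly parametric term.

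## 1 Introduction

Studies that record a curve for every subject often have few subjects, so it is attractive to borrow observations from related studies. We consider this problem for the scalar-on-function model
$$Y=\langle X,\beta\rangle_{L^2}+\epsilon ,$$
with $n_0$ target observations and $N$ further observations from $T$ sources.

Lin and Reimherr (2024) measure similarity by the RKHS distance $h$ between slopes. Their estimator, TL-FLR, fits a ridge regression to the pooled sources and a second one to the target residuals. For slopes of size $R$ and eigenvalue decay $j^{-2r}$, their main theorem states the rate
$$N^{-\frac{2r}{2r+1}}+\frac{h^2}{R^2}\,n_0^{-\frac{2r}{2r+1}}. \tag{1}$$
Every source covariance must either commute with the target covariance and have comparable eigenvalues, or be a relative Hilbert–Schmidt perturbation of it. This excludes sources that each see a different part of what the target needs. Their proof also takes $\sigma/h$ to be bounded, where $\sigma$ is the noise level. Theorem 3 below shows that (1) cannot hold uniformly as $h\to0$.

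We remove both restrictions. Suppose, for example, that $R=\sigma=1$, that the *pooled* source covariance is comparable to the target covariance, and that each source has at least $n_0^{1/(2r+1)}$ observations. The minimax rate is then
$$\min\Big\{n_0^{-\frac{2r}{2r+1}},\ \ N^{-\frac{2r}{2r+1}}+\min\Big(h^2,\ h^{\frac{2}{2r+1}}\big(\tau/n_0\big)^{\frac{2r}{2r+1}}\Big)\Big\}. \tag{2}$$
The leverage $\tau$ is bounded when every source resembles the target, and equals $T$ when the sources see orthogonal directions.

Our contributions are the following.

1. We give a finite-sample risk bound for arbitrary covariance operators and any number of sources (Theorem 1). It needs four moments of the covariates and two of the noise.
2. We find the minimax rate when the target and the pooled sources have separate eigenvalue decays, linked by one operator inequality (Theorems 2 and 3). Formula (2) is a special case. The bounds match without logarithmic factors.
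3. We show that two sources can be polynomially harder than one (Proposition 1). We also show that TL-FLR can be polynomially suboptimal under its own Hilbert–Schmidt condition (Proposition 2).
4. We adapt to both radii, the leverage and all smoothness parameters at an additive cost of $\sigma^2\log\log N/n_0$ (Theorem 4).

**Literature review.** Cai and Yuan (2012) obtained the target-only rate. The two-step transfer scheme was analysed for sparse regression by Bastani (2021) and Li, Cai and Li (2022). Later work on FLR continues to compare sources with the target one at a time. Hu and Lin (2025) assume common eigenfunctions and a common decay. Yang and Zhou (2026) control each source-to-target covariance ratio. Wu, Luo and Zhang (2026) analyse residual reweighting under commutation. For nonparametric transfer and the role of the offset size, see Cai and Pu (2024) and Wang et al. (2023). Shabanzadeh, Wu and Mondelli (2026) study two-step ridge regression with one source whose covariance may differ from the target's.

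Covariate shift without offsets is treated by Ma, Pathak and Wainwright (2023), and our link condition is analogous to the transfer exponent of Hanneke and Kpotufe (2019). In finite dimensions, He et al. (2024) observe that pooling heterogeneous designs can inflate offsets, and they fit one offset per source. Kim (2026) compares each task covariance with the average through a balancedness constant. Our leverage is a weighted mean of such ratios. For known operators in a Gaussian model, Juditsky and Nemirovski (2018) characterize the minimax risk over intersections of ellipsoids, up to logarithms, by a semidefinite program. To our knowledge, none of these works gives the dependence on $\tau$ in (2) or the change of exponents between one source and two.

Removing leading principal components before a regression is a known device against hidden confounding (Ćevid, Bühlmann and Meinshausen, 2020). Li, Li and Tan (2026) project out source-specific nuisance directions before pooling in operator learning. Our main technical step is Lemma 2: removing $k$ components from each of $T$ sources damages only $O(\tau k)$ directions of the pooled design.

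**Notation.** For a positive operator $A$, we write $\|u\|_A^2=\langle u,Au\rangle$, and $s_j(A)$ is its $j$-th largest eigenvalue. The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, and $\zeta$ the Riemann zeta function. We put $[T]=\{1,\dots,T\}$, and $\sum_t$ runs over $[T]$. Constants $c,C$ depend only on the parameters $b,r,q,a$ of Section 4. A subscript $\eta$ allows further dependence on a confidence level $\eta$.

## 2 Preliminaries and Background

**Problem Set-up.** Task $0$ is the target and tasks $1,\dots,T$ are the sources. We observe
$$Y_i^{(t)}=\langle X_i^{(t)},\beta^{(t)}\rangle_{L^2}+\epsilon_i^{(t)},\qquad i\in[n_t].$$
All pairs are independent, and they are identically distributed within a task. The noise satisfies $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le\sigma^2$. Put $N=\sum_t n_t$, $\alpha_t=n_t/N$ and $m=\min_{t\in[T]}n_t\ge1$.

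The slopes belong to the RKHS of a continuous kernel $K$ of infinite rank on a compact interval. Let $(\mu_j,e_j)$ be the eigenpairs of its integral operator $L_K$ with $\mu_j>0$. We work in the closed span of the $e_j$, writing $\beta^{(t)}=L_K^{1/2}f_t$ and $x=L_K^{1/2}X$. Then $\|\beta^{(t)}\|_K=\|f_t\|$ and $\langle X,\beta^{(t)}\rangle=\langle x,f_t\rangle$. Define
$$\Gamma_t=\mathbb E\,x^{(t)}\otimes x^{(t)},\qquad \bar\Gamma=\sum_t\alpha_t\Gamma_t .$$
The excess prediction risk of the slope $L_K^{1/2}f$ is $\mathcal E(f)=\|f-f_0\|^2_{\Gamma_0}$.

**Similarity Measure.** With $\delta_t=f_t-f_0$, the parameter space is
$$\Theta(h,R)=\{\|f_0\|\le R,\ \ \|\delta_t\|\le h\text{ for all }t\in[T]\}.$$
The *leverage* of source $t$ is the largest share of the pooled information that it holds in any direction:
$$\ell_t=\min\{\ell\ge0:\ \alpha_t\Gamma_t\preceq\ell\,\bar\Gamma\}\le1 .$$
Throughout, $\tau\in[1,T]$ is any number with $\sum_t\ell_t\le\tau$. The choice $\tau=T$ is always valid. If $c\,\Gamma_0\preceq\Gamma_t\preceq C\,\Gamma_0$ for all $t$, then $\sum_t\ell_t\le C/c$ for every $T$. Both conditions of Lin and Reimherr give such a comparison, the second provided that the perturbed operator is invertible.

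**Learning Framework.** TL-FLR first estimates the pooled slope $f_{\mathcal S}=f_0+\bar\Gamma^{-1}\sum_t\alpha_t\Gamma_t\delta_t$. If the $\Gamma_t$ commute, the operators $\alpha_t\bar\Gamma^{-1}\Gamma_t$ are positive and sum to the identity. Cauchy–Schwarz then gives $\|f_{\mathcal S}-f_0\|^2\le\tau h^2$.

Without commutation this fails. Take two sources of equal size with $Z\sim N(0,1)$ and
$$x^{(\pm)}=Z(e_1\pm\varepsilon e_2),\qquad f_0=Re_2,\qquad \delta_\pm=\mp\varepsilon Re_1 .$$
Both sources return pure noise, so $f_{\mathcal S}=0$. Offsets of size $\varepsilon R$ have moved the pooled slope by $R$. For this reason we place the radius $R$ on $f_0$, whereas Lin and Reimherr place it on $f_{\mathcal S}$. For commuting operators, bounded $\tau$ and $h\le R$, the two choices agree up to constants.

## 3 Methodology

### 3.1 Transfer by Source-wise Deflation

An offset of given RKHS norm changes the responses most when it points along the leading principal components of its source. We therefore discard $k$ such components from every source. The target sample is then spent only on directions in which this removed more than half of the pooled information.

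> **Algorithm 1.** *Input:* the data, $\lambda>0$, an integer $k\ge0$, and the constant $b$ of Assumption 1.
>
> **Deflation Step.** Replace each source pair with $\|x\|>2b$ by $(0,0)$. For $t\in[T]$, form
> $$S_t=\frac1N\sum_i x_i^{(t)}\otimes x_i^{(t)},\qquad \hat g_t=\frac1N\sum_iY_i^{(t)}x_i^{(t)} .$$
> Let $P_t$ project onto the $k$ leading eigenvectors of $S_t$, or onto its range if the rank is smaller. Set $D_t=P_tS_t$, $D=\sum_tD_t$ and $A=\sum_tS_t+\lambda I$.
>
> **Transfer Step.** Compute $\tilde f=(A-D)^{-1}\sum_t(I-P_t)\hat g_t$.
>
> **Calibration Step.** Let $V$ be the span of the solutions of $Dv=\vartheta Av$ with $\vartheta>1/2$. Return a least squares fit $\hat f$ to the target sample over $\tilde f+V$.

Ties between eigenvalues are broken by a fixed rule. All computations take place in the span of the observed covariates. For $k=0$ we have $V=\{0\}$, and the algorithm is pooled ridge regression. The *target-only fit* means this case run with the target sample as the sole source.

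### 3.2 Adaptive Transfer via Model Selection

We choose $(\lambda,k)$ by penalized least squares, in the manner of Birgé and Massart (2001).

> **Algorithm 2.** *Input:* the data, $b$ and $\sigma$.
>
> **Step 1.** Split the target sample into halves $I_1$ and $I_2$.
>
> **Step 2.** For $\lambda\in\{2^{-i}:0\le i\le\log_2N\}$ and $k\in\{0\}\cup\{2^i:0\le i\le\log_2n_0\}$, form the affine space $\tilde f+V$ of Algorithm 1. Keep it if $\dim V\le n_0^{7/8}$. For each $\lambda$, add the target-only fit on $I_1$ as a space of dimension zero.
>
> **Step 3.** Over these spaces $\mathcal A$ and $f\in\mathcal A$, minimize
> $$\sum_{i\in I_2}\big(Y_i^{(0)}-\langle x_i^{(0)},f\rangle\big)^2+4\sigma^2\dim\mathcal A .$$
> Return the minimizer $\hat f_{\rm ad}$.

## 4 Theoretical Analysis

**Assumption 1 (Moments).** There is $b\ge1$ such that, for $0\le t\le T$ and all $u$,
$$\operatorname{tr}\Gamma_t\le b,\qquad \mathbb E\langle x^{(t)},u\rangle^4\le b\,\|u\|_{\Gamma_t}^4 .$$

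The second inequality is the kurtosis condition of Cai and Yuan (2012). Gaussian processes satisfy it with constant $3$.

**Assumption 2 (Decay and joint coverage).** There are $r,q>1/2$ and $a\in(0,1]$ with $aq\le r$ such that
$$s_j(\Gamma_0)\le b\,j^{-2r},\qquad s_j(\bar\Gamma)\le b\,j^{-2q},\qquad \Gamma_0\preceq b\,\bar\Gamma^{a}.$$

The sources enter only through $\bar\Gamma$. The restriction $aq\le r$ loses nothing, since the last two inequalities give $s_j(\Gamma_0)\le b^2j^{-2aq}$. The setting of Lin and Reimherr corresponds to $q=r$, $a=1$ and bounded $\tau$.

### 4.1 Minimax Excess Risk

Our first result does not use Assumption 2. With $W=(\bar\Gamma+\lambda I)^{-1/2}$, let
$$\nu(\lambda)=\|W\Gamma_0W\|,\qquad \mathcal N(\lambda)=\operatorname{tr}(W\Gamma_0W),\qquad \omega_k=\frac1{k+1}\sum_{j>k/2}s_j(\bar\Gamma).$$

**Theorem 1 (Arbitrary Covariances).** *Under Assumption 1 there are positive constants $c_0\le1$, $c_1$, $C_0$ and $C$, depending only on $b$, with the following property. Let $\lambda\ge C_0\log^2(2N)/N$ and $k\le c_0n_0/\tau$. Suppose that $k\le c_0m$ or that $\tau=T$. For any slopes in $\Theta(h,R)$, there is an event $\Omega$ of probability at least $1-N^{-1}-2e^{-c_1n_0}$ such that Algorithm 1 satisfies*
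$$\mathbb E\big[\mathcal E(\hat f)\mathbf 1_\Omega\big]\le C\Big\{\nu(\lambda)\big(\lambda R^2+h^2\omega_k\big)+\frac{\sigma^2\mathcal N(\lambda)}{N}+\frac{\sigma^2\tau k}{n_0}\Big\}.$$

To state the rate, define
$$\psi_s(B,n)=\min\Big\{B^2,\ B^{\frac2{2s+1}}\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+1}}\Big\},\qquad \rho_N=R^2\Big(\frac{\sigma^2}{NR^2}\Big)^{\frac{2ra}{2r+a}},\qquad H=h^aR^{1-a},$$
and
$$\boxed{\ \Psi=\min\big\{\psi_r(R,n_0),\ \ \rho_N+\psi_{aq}(H,\ n_0/\tau)\big\}.\ }$$
Here $\psi_r(R,n_0)$ is the target-only rate, and $\rho_N$ is the error of learning from sources without offsets. The last term is the price of the offsets. For comparison we also use
$$\Psi_1=\min\big\{\psi_r(R,n_0),\ \rho_N+\psi_r(h,n_0)\big\}.$$

Let $d_0=(n_0R^2/\sigma^2)^{1/(2r+1)}$ be the effective dimension of the target-only problem. From now on we assume
$$0\le h\le R,\qquad N\ge n_0,\qquad n_0^{-1}\le R^2/\sigma^2\le n_0^{a/(4r)},\qquad\text{and either } m\ge d_0/\tau\text{ or }\tau=T. \tag{3}$$
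Then $1\le d_0\le n_0^{3/4}$, so every source may be much smaller than the target. Let $\mathcal P$ be the class of models that satisfy Assumptions 1 and 2, have $\sum_t\ell_t\le\tau$, and have slopes in $\Theta(h,R)$.

**Theorem 2 (Upper Bound).** *If $\Psi=\psi_r(R,n_0)$, let $\hat f$ be the target-only fit with $\lambda=d_0^{-2r}$. Otherwise run Algorithm 1 with*
$$k=\lfloor c_0k_*\rfloor,\quad k_*=\Big(\frac{n_0H^2}{\tau\sigma^2}\Big)^{\frac1{2aq+1}},\qquad \lambda=\max\Big\{\Big(\frac{\sigma^2}{NR^2}\Big)^{\frac{2r}{2r+a}},\ \frac{h^2}{R^2}(k+1)^{-2q}\Big\}.$$
*For every $\eta\in(0,1)$ and $n_0\ge C_\eta$,*
$$\sup_{\mathcal P}\ \mathbb P\big\{\mathcal E(\hat f)>C\Psi/\eta\big\}\le\eta .$$

**Theorem 3 (Lower Bound).** *Let $b\ge3+\zeta(2r)+\zeta(2q)$ and $\eta\in(0,1)$.*

*(i) If $n_1=\dots=n_T$ and $2\le\tau\le T$, then*
$$\inf_{\hat f}\ \sup_{\mathcal P}\ \mathbb P\big\{\mathcal E(\hat f)\ge c_\eta\Psi\big\}\ge1-\eta .$$

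*(ii) For any source sizes and any $1\le\tau\le T$, the same holds with $\Psi_1$ in place of $\Psi$.*

*Both statements hold for Gaussian covariates and noise, even if the estimator is given all the covariance operators.*

Thus $\Psi$ is the minimax rate. When $q=r$ and $a=1$, part (ii) also covers $\tau<2$, and we obtain (2). In that case, with $N\gg n_0$, transfer improves the order of the risk exactly when $h/R\ll\max\{\tau^{-r},d_0^{-r}\}$.

To see which effects are due to having several sources, we record the rate for one. Its proof is a routine two-step argument.

**Proposition 1 (One Source).** *If $T=1$, there is an estimator that satisfies the conclusion of Theorem 2 with $\Psi_1$ in place of $\Psi$. Hence $\Psi_1$ is the minimax rate.*

The table compares the offset terms for $R=1$.

| Pooled sources | One source | Several sources, $\tau\ge2$ |
|---|---|---|
| As smooth as the target: $q=r$, $a=1$ | $\psi_r(h,n_0)$ | $\psi_r(h,\,n_0/\tau)$ |
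| Smoother: $q>r$, $a=r/q$ | $\psi_r(h,n_0)$ | $\psi_r(h^{r/q},\,n_0/\tau)$ |
| Rougher: $q<r$, $a=1$ | $\psi_r(h,n_0)$ | $\psi_q(h,\,n_0/\tau)$ |

The last column does not involve $N$, so unlimited source data do not remove these losses. They arise because different sources can use different offsets to conceal the same target signal.

**Proposition 2 (Suboptimality of TL-FLR).** *Let $q=r$, $a=1$, $T=\tau=2$, $n_1=n_2$ and $h^2=\psi_r(R,n_0)$. Take $b$ as in Theorem 3, and suppose that $\sum_jj^{-2r}/\mu_j<\infty$. For any deterministic positive ridge parameters, there is a model in $\mathcal P$ with*
$$s_j(\Gamma_0)=j^{-2r},\qquad\bar\Gamma=\Gamma_0,\qquad f_{\mathcal S}=0,\qquad\|I-\Gamma_0^{-1/2}\Gamma_t\Gamma_0^{-1/2}\|_{\rm HS}=\sqrt2\quad(t=1,2),$$
*on which TL-FLR has excess risk at least $c\,\psi_r(R,n_0)$ with probability at least $1/3$.*

TL-FLR therefore gains nothing over the target-only rate. For $R=\sigma=1$ and sufficiently large $N$, Theorem 2 improves that rate by the factor $n_0^{-2r/(2r+1)^2}$.

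### 4.2 Excess Risk of the Adaptive Procedure

**Theorem 4 (Adaptation).** *Suppose also that $\log N\le n_0$, and restrict $\mathcal P$ to models whose target noise satisfies $\mathbb E[e^{s\epsilon}\mid X]\le e^{s^2\sigma^2/2}$ for all real $s$. For every $\eta\in(0,1)$ and $n_0\ge C_\eta$,*
$$\sup_{\mathcal P}\ \mathbb P\Big\{\mathcal E(\hat f_{\rm ad})>\frac C\eta\Big(\Psi+\frac{\sigma^2\log\log N}{n_0}\Big)\Big\}\le\eta .$$

Algorithm 2 uses none of $h,R,\tau,r,q,a$. It is rate-optimal whenever $\Psi\ge\sigma^2\log\log N/n_0$.

## 5 Discussion and Future Work

Offset transfer for FLR is possible even when no single source resembles the target. Joint coverage suffices, and its worst-case cost is given by $\Psi$.

**Scope of the Lower Bound.** Theorem 3 is a worst case over a class of covariances, and the hardest members depend on $n_0$ and $h$. A particular family can be easier. Examples include sources of very unequal sizes and sources that cover the target with an exponent $a>1$. Theorem 1 applies to them, but we do not claim that it is sharp there.

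**Very Small Sources.** If $m<d_0/\tau$, we can only replace $\tau$ by $T$ or cap $k$ at $c_0m$. We have not determined the minimax rate in this range.

## Appendix A. Background on Concentration

We use two published results.

**Fact 1** (Tropp, 2015, Theorem 7.7.1). *Let $M_i$ be finitely many independent centered symmetric matrices with $\lambda_{\max}(M_i)\le L$. Let $\sum_i\mathbb EM_i^2\preceq\Sigma$ and $v=\|\Sigma\|$. For $s\ge\sqrt v+L/3$,*
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iM_i\Big)\ge s\Big\}\le\frac{4\operatorname{tr}\Sigma}{v}\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big).$$

**Fact 2** (Oliveira, 2016, Theorem 1.1). *Let $x_1,\dots,x_n$ be independent copies of $x\in\mathbb R^d$, where $\mathbb E\langle x,u\rangle^4\le b(\mathbb E\langle x,u\rangle^2)^2$ for all $u$. There is an absolute constant $C$ such that, with probability at least $1-\eta$, for all $u$,*
$$\frac1n\sum_i\langle x_i,u\rangle^2\ge\Big(1-C\sqrt{\frac{b(d+2\log(2/\eta))}{n}}\Big)\,\mathbb E\langle x,u\rangle^2 .$$

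For $n$ target covariates, write $\|u\|_n^2=n^{-1}\sum_i\langle x_i,u\rangle^2$. By Fact 2 there is $c_1=c_1(b)>0$ such that every fixed subspace $U$ with $\dim U\le c_1n$ satisfies
$$\mathbb P\big\{\|u\|^2_{\Gamma_0}\le2\|u\|_n^2\ \text{ for all }u\in U\big\}\ge1-2e^{-c_1n}. \tag{4}$$

## Appendix B. Proofs for Section 4

The lemmas are collected in B.6. We repeatedly use the identities
$$\psi_s(B,n)=B^2\min\{1,d_*^{-2s}\},\qquad B^2d_*^{-2s}=\frac{\sigma^2d_*}{n},\qquad\text{where } d_*=\Big(\frac{nB^2}{\sigma^2}\Big)^{\frac1{2s+1}}. \tag{5}$$

### B.1 Proof of the General Bound (Theorem 1)

Let $\Omega_S$ be the event of Lemma 2. It depends only on the source covariates.

**Deflation Step.** Put $\tilde S_t=S_t-D_t$, so that $\|\tilde S_t\|=s_{k+1}(S_t)$. Let $l=\lfloor k/2\rfloor$, and let $Q$ project onto the orthogonal complement of the first $l$ eigenvectors of $\bar\Gamma$. By interlacing,
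$$s_{k+1}(S_t)\le s_{k+1-l}(QS_tQ)\le\frac{\operatorname{tr}(QS_t)}{k+1-l}.$$
Since $\sum_t\mathbb ES_t\preceq\bar\Gamma$, it follows that
$$\sum_t\mathbb E\|\tilde S_t\|\le2\omega_k. \tag{6}$$

**Transfer Step.** Put $\tilde A=A-D=\sum_t\tilde S_t+\lambda I$. Truncation depends only on the covariates, so it preserves the linear model. Thus $\hat g_t=S_t(f_0+\delta_t)+\xi_t$, where, given the covariates, the $\xi_t$ are independent and centered with covariance at most $\sigma^2S_t/N$. Therefore
$$\tilde f-f_0=\tilde A^{-1}(w+\xi),\qquad w=-\lambda f_0+\sum_t\tilde S_t\delta_t,\qquad \xi=\sum_t(I-P_t)\xi_t .$$
The conditional covariance of $\xi$ is at most $\sigma^2\sum_t\tilde S_t/N\preceq\sigma^2A/N$. By Cauchy–Schwarz, for every $u$,
$$\langle w,u\rangle^2\le\Big(\lambda\|f_0\|^2+\sum_t\|\delta_t\|^2_{\tilde S_t}\Big)\|u\|^2_{\tilde A}.$$
As $\tilde A\preceq A$, this gives $\|A^{-1/2}w\|^2\le\lambda R^2+h^2\sum_t\|\tilde S_t\|$.

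Let $M=A^{-1/2}\tilde AA^{-1/2}=I-A^{-1/2}DA^{-1/2}$, and let $\Pi$ be its spectral projection for $[1/2,1]$. Then $V=A^{-1/2}\operatorname{ran}(I-\Pi)$ and $\|\Pi M^{-1}\|\le2$. Define
$$f^\circ=f_0+A^{-1/2}\Pi A^{1/2}(\tilde f-f_0)=f_0+A^{-1/2}\,\Pi M^{-1}A^{-1/2}(w+\xi).$$
The first expression shows that $f^\circ\in\tilde f+V$. The second shows that, given the source covariates, $\mathcal E(f^\circ)$ has mean at most
$$4\|\Gamma_0^{1/2}A^{-1}\Gamma_0^{1/2}\|\Big(\lambda R^2+h^2\sum_t\|\tilde S_t\|\Big)+\frac{4\sigma^2}N\operatorname{tr}(\Gamma_0A^{-1}).$$
On $\Omega_S$ we have $A^{-1}\preceq4W^2$. Together with (6), this yields
$$\mathbb E\big[\mathcal E(f^\circ)\mathbf 1_{\Omega_S}\big]\le16\,\nu(\lambda)\big(\lambda R^2+2h^2\omega_k\big)+\frac{16\sigma^2\mathcal N(\lambda)}N. \tag{7}$$

**Calibration Step.** If $k=0$, then $\hat f=\tilde f=f^\circ$, and (7) proves the theorem without using target data. If $k\ge1$, Lemma 2 gives $\dim V\le192\tau k$ on $\Omega_S$. Choose $c_0\le\min\{c_1/193,\ 1/(1024b)\}$, so that $\dim V+1\le c_1n_0$. Now apply Lemma 3 conditionally on the source data and use (7). ∎

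### B.2 Proof of the Upper Bound (Theorem 2)

For $s\ge0$ we have $s^a\le\lambda^{a-1}(s+\lambda)$. Hence $\nu(\lambda)\le b\lambda^{a-1}$. Also $s_j(W\Gamma_0W)\le s_j(\Gamma_0)/\lambda$, so
$$\mathcal N(\lambda)\le\frac b\lambda\sum_j\min\{\lambda^a,j^{-2r}\}\le C\lambda^{a-1-\frac a{2r}}.$$
Moreover $\omega_k\le C(k+1)^{-2q}$. Put $\lambda_N=(\sigma^2/(NR^2))^{2r/(2r+a)}$, so that $\rho_N=R^2\lambda_N^a$. Whenever $\lambda\ge\lambda_N$, the bound of Theorem 1 is at most
$$C\Big\{R^2\lambda^a+\lambda^{a-1}h^2(k+1)^{-2q}+\frac{\sigma^2\tau k}{n_0}\Big\}. \tag{8}$$

Suppose first that $\Psi<\psi_r(R,n_0)$. We check the conditions of Theorem 1. By (3), $N\lambda_N\ge N^{a/(4r+2a)}$, so $\lambda$ is admissible for large $n_0$. If $k\ge1$, then $k_*\ge1$, and (5) gives
$$\frac{\sigma^2\tau k_*}{n_0}=\psi_{aq}(H,n_0/\tau)\le\psi_r(R,n_0)=\frac{\sigma^2d_0}{n_0}.$$
Thus $k\le c_0d_0/\tau$, which is admissible by (3). With the stated $\lambda$, expression (8) is at most
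$$C\Big\{\rho_N+H^2(k+1)^{-2aq}+\frac{\sigma^2\tau k}{n_0}\Big\}.$$
Since $k+1\ge\max\{1,c_0k_*\}$ and $k\le k_*$, the last two terms are at most $C\psi_{aq}(H,n_0/\tau)$ by (5).

Suppose next that $\Psi=\psi_r(R,n_0)$. Apply (7) with the target as the sole source, so that $h=k=0$, $N=n_0$ and $\bar\Gamma=\Gamma_0$. The value $\lambda=d_0^{-2r}$ is admissible because (3) gives $n_0\lambda\ge n_0^{1/(4r+2)}$. Here $\nu(\lambda)\le1$ and $\mathcal N(\lambda)\le Cd_0$, so the bound is $C\sigma^2d_0/n_0$.

In both cases $\mathbb E[\mathcal E(\hat f)\mathbf 1_\Omega]\le C\Psi$, and $\mathbb P(\Omega^c)\le\eta/2$ for $n_0\ge C_\eta$. Markov's inequality finishes the proof. ∎

### B.3 Proof of the Lower Bound (Theorem 3)

All covariates are centered Gaussian, and the noise is independent $N(0,\sigma^2)$.

**A common construction.** Fix $0<B\le R$ and $0<\rho\le\psi_r(B,n_0)$. Put $J=\lceil(B^2/\rho)^{1/(2r)}\rceil$. By (5),
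$$4^{-r}\rho\le B^2J^{-2r}\le\rho,\qquad n_0\rho/\sigma^2\le J .$$
Let $d$ be an integer with $n_0\rho/\sigma^2\le d\le J$. The map $\varphi(i)=\lfloor i^{r/(aq)}\rfloor$ is strictly increasing because $r\ge aq$. Set
$$\Lambda=\sum_{j\le\varphi(2J)}j^{-2q}\,e_j\otimes e_j,\qquad \Gamma_0=\sum_{i\le2J}i^{-2r}\,e_{\varphi(i)}\otimes e_{\varphi(i)} .$$
Then $\Gamma_0\preceq\Lambda^a$. All covariates below lie in the span of finitely many $e_j$, so they correspond to curves $X=L_K^{-1/2}x\in L^2$.

For $i\in[d]$ put $\pi_i=\varphi(J+i)$. These indices satisfy
$$\pi_i>J,\qquad \pi_i^{-2q}\le4^qJ^{-2r/a}. \tag{9}$$
With $c_2=32^{-q}/2$, the target slope is
$$f_\theta=\frac{c_2B}{\sqrt d}\sum_{i=1}^d\theta_ie_{\pi_i},\qquad\theta\in[-1,1]^d .$$
It satisfies $\|f_\theta\|\le B$ and $\|f_\theta\|^2_{\Gamma_0}\le\rho$. The target sample therefore contributes at most $n_0\rho/(2\sigma^2)\le d/2$ to $\mathrm{KL}(P_\theta\|P_0)$.

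Reading off the coordinates $\pi_i$ of any estimator defines a vector $\hat\theta$ with
$$\mathcal E(\hat f)\ge16^{-r}c_2^2\,\rho\,\|\hat\theta-\theta\|^2/d .$$
By Lemma 4, we obtain the lower bound $c_\eta\rho$ whenever the sources can be chosen so that the model lies in $\mathcal P$ and they contribute at most $d/2$ to the divergence. We do this in three cases. In each, the covariances do not depend on $\theta$.

**Case 1: no offsets.** Take $B=R$, $\rho=\min\{\psi_r(R,n_0),\rho_N\}$ and $d=J$. Give every source covariance $\Lambda$ and slope $f_\theta$. The total leverage is $1$. Since $\rho\le\rho_N$, we have $NR^2/\sigma^2\le J^{1+2r/a}$. By (9), the sources contribute at most $NR^2J^{-2r/a}/(2\sigma^2)\le d/2$.

**Case 2: a common offset.** For $h>0$, take $B=h$, $\rho=\psi_r(h,n_0)$ and $d=J$. Give every source covariance $\Lambda$ and slope $0$. The sources contribute nothing.

Since $\Psi_1$ is at most the sum of the two values of $\rho$ above, part (ii) follows.

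**Case 3: offsets that conceal the target.** For $h>0$, take $B=R$ and
$$\rho=\min\{\psi_r(R,n_0),\ \psi_{aq}(H,n_0/\tau)\},\quad d=\lceil n_0\rho/\sigma^2\rceil,\quad g=\min\{\lfloor\tau/2\rfloor,d\},\quad k=\lceil d/g\rceil .$$
Then $k\le d\le J$ and $gk\le2d$. We first show that
$$\rho\,k^{2aq}\le16^{2aq}H^2. \tag{10}$$
If $k=1$, this follows from $\rho\le H^2$. If $k\ge2$, then $g=\lfloor\tau/2\rfloor\ge\tau/4$ and $2\le d\le2n_0\rho/\sigma^2$. By (5), $\rho\le\sigma^2\tau k_*/n_0=H^2k_*^{-2aq}$. Hence $k\le2d/g\le16k_*$, and (10) follows.

Choose an injection $i\mapsto(\gamma(i),j(i))$ from $[d]$ into $[g]\times[k]$. We use $2g$ types of source, labelled $(\gamma,\pm)$ with $\gamma\in[g]$. For independent standard normal $Z_j$, type $(\gamma,\pm)$ has
$$x=\sum_{\substack{j\le\varphi(2J)\\ j\notin\{\pi_1,\dots,\pi_d\}}}j^{-q}Z_je_j\ \pm\ \sqrt g\sum_{i:\gamma(i)=\gamma}\pi_i^{-q}Z_{j(i)}e_{\pi_i},$$
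$$\delta=\mp\,c_2R\sqrt{g/d}\sum_{i:\gamma(i)=\gamma}\theta_i\,\pi_i^{-q}j(i)^q\,e_{j(i)} .$$
Since $j(i)\le J<\pi_1$, direct substitution gives $\langle x,f_\theta+\delta\rangle=0$. The law of the source data thus does not depend on $\theta$.

It remains to check membership in $\mathcal P$. Within one type the indices $j(i)$ are distinct, and there are at most $k$ of them. By (9) and (10),
$$\|\delta\|^2\le c_2^2R^2\,\frac{gk}d\,4^qJ^{-2r/a}k^{2q}\le2\cdot4^qc_2^2R^2\Big(\frac{\rho k^{2aq}}{R^2}\Big)^{1/a}\le2\cdot32^{2q}c_2^2h^2\le h^2 .$$
Each covariance has trace at most $\zeta(2q)+gkJ^{-2q}\le\zeta(2q)+2$. After whitening by $\Lambda$, it is block diagonal with blocks
$$0,\qquad 1,\qquad\begin{pmatrix}1&\pm\sqrt g\\ \pm\sqrt g&g\end{pmatrix}.$$
It is therefore at most $(1+g)\Lambda$. The average over the $2g$ types is exactly $\Lambda$.

Assign $\lfloor T/(2g)\rfloor\ge1$ sources to each type. Give any remaining sources covariate $0$ and offset $0$. If $w\in[1/2,1]$ is the fraction assigned to a type, then $\bar\Gamma=w\Lambda$. Consequently $\Gamma_0\preceq2\bar\Gamma^a$ and
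$$\sum_t\ell_t\le wT\cdot\frac{1+g}{wT}=1+g\le\tau .$$
The model lies in $\mathcal P$. Since $\Psi$ is at most the sum of the values of $\rho$ in Cases 1 and 3, part (i) follows. When $h=0$, Case 1 alone proves both parts. ∎

### B.4 Proofs of the Propositions

**Proposition 1.** The target-only fit attains $\psi_r(R,n_0)$, so it suffices to attain $\rho_N+\psi_r(h,n_0)$. Compute $\tilde f$ with $k=0$ and $\lambda=\lambda_N$. Apply (7) and (8) with $f_1$ in the role of $f_0$, radius $2R$ and no offset. This gives $\mathbb E[\|\tilde f-f_1\|^2_{\Gamma_0}\mathbf 1_{\Omega_S}]\le C\rho_N$.

Let $d=\lfloor(n_0h^2/\sigma^2)^{1/(2r+1)}\rfloor\le d_0$ and $\lambda'=(d+1)^{-2r}\ge(2d_0)^{-2r}$. Let $S_0$ be the truncated empirical second moment of the first half of the target covariates. For large $n_0$, Lemma 2(a) applies to this half, and with probability at least $1-3/n_0$,
$$\tfrac14(\Gamma_0+\lambda'I)\preceq S_0+\lambda'I\preceq\tfrac54(\Gamma_0+\lambda'I).$$
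Let $V'$ be spanned by the $d$ leading eigenvectors of $S_0$. On this event, for $u\perp V'$,
$$\|u\|^2_{\Gamma_0}\le4\big(s_{d+1}(S_0)+\lambda'\big)\|u\|^2\le5(b+1)\lambda'\|u\|^2 .$$
Taking $u$ to be the component of $\delta_1$ orthogonal to $V'$ shows that
$$\inf_{f\in\tilde f+V'}\mathcal E(f)\le2\|\tilde f-f_1\|^2_{\Gamma_0}+C\lambda'h^2.$$
Fit least squares over $\tilde f+V'$ on the second half. By (5), $\lambda'h^2+\sigma^2d/n_0\le2\psi_r(h,n_0)$. Lemma 3 and Markov's inequality give the claim. ∎

**Proposition 2.** Use the construction of B.3 with $B=R$, $\rho=h^2$ and $d=J$, but with the full sum $\Gamma_0=\sum_{j\ge1}j^{-2r}e_j\otimes e_j$. The summability condition makes the corresponding curves square-integrable.

Let $\hat f_{\rm r}$ be ridge regression on the target sample alone, with the calibration parameter of TL-FLR. By Lemma 4 there is $\theta\ne0$ for which $\mathcal E(\hat f_{\rm r})\ge c\rho$ with probability at least $2/3$. Put $\varrho=\|f_\theta\|_{\Gamma_0}\le h$ and $u=\Gamma_0^{1/2}f_\theta/\varrho$. The unit vector $u$ is orthogonal to $e_1$. Define two sources by
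$$\Gamma_\pm=\Gamma_0^{1/2}\big(I\pm(e_1\otimes u+u\otimes e_1)\big)\Gamma_0^{1/2},\qquad f_\pm=f_\theta\mp\varrho e_1 .$$
These covariances have the stated properties, and the total leverage is $2$. The vector $\Gamma_0^{1/2}f_\pm=\varrho(u\mp e_1)$ lies in the kernel of the middle factor. Hence the source responses are pure noise and $f_{\mathcal S}=0$.

TL-FLR is linear in the responses. Its output is therefore $\hat f_{\rm r}+z$, where $z$ is linear in the source noise. Given the target data and all covariates, $z$ is symmetric. By convexity, at least one of $\mathcal E(\hat f_{\rm r}\pm z)$ is at least $\mathcal E(\hat f_{\rm r})$. The risk of TL-FLR is thus at least $c\rho$ with probability at least $\frac12\cdot\frac23$. ∎

### B.5 Proof of Adaptation (Theorem 4)

Round the $k$ of Theorem 2 down to the grid and its $\lambda$ up to the grid. This changes (8) by at most a constant factor. In the target-only case, use the fit on $I_1$. By (7) and B.2, we obtain a space $\mathcal A^\circ$, a point $f^\circ\in\mathcal A^\circ$ and an event $\Omega^\circ$, all independent of the data in $I_2$, such that $\mathbb P(\Omega^\circ)\ge1-3/n_0$ and
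$$\mathbb E\Big[\Big(\mathcal E(f^\circ)+\frac{\sigma^2\dim\mathcal A^\circ}{n_0}\Big)\mathbf 1_{\Omega^\circ}\Big]\le C\Psi. \tag{11}$$
On $\Omega^\circ$, for large $n_0$, we have $\dim\mathcal A^\circ\le192d_0\le n_0^{7/8}$. So $\mathcal A^\circ$ is among the candidates.

Condition on the data outside $I_2$, and let $n=|I_2|$. There are at most $F=C\log^2N$ candidates. For each candidate $\mathcal A$, let $P_{\mathcal A}$ project $\mathbb R^n$ onto the evaluation vectors of $\operatorname{span}(\mathcal A-f_0)$. Its rank is at most $\dim\mathcal A+1$. Let $\epsilon$ be the noise vector on $I_2$, and let $z$ be an independent standard normal vector. Given the covariates,
$$\mathbb E\,e^{\|P_{\mathcal A}\epsilon\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle P_{\mathcal A}z,\epsilon\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|P_{\mathcal A}z\|^2/4}\le2^{(\dim\mathcal A+1)/2}.$$
By Jensen's inequality, $\chi=\max_{\mathcal A}(\|P_{\mathcal A}\epsilon\|^2-2\sigma^2\dim\mathcal A)_+$ satisfies $\mathbb E\chi\le4\sigma^2\log(1+\sqrt2F)$. For every $f\in\mathcal A$,
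$$2\Big|\sum_{i\in I_2}\epsilon_i\langle x_i,f-f_0\rangle\Big|\le\frac n2\|f-f_0\|_n^2+4\sigma^2\dim\mathcal A+2\chi .$$
Compare the criterion at $\hat f_{\rm ad}$ and at $f^\circ$, and apply this inequality to both. On $\Omega^\circ$ we get
$$\frac n2\|\hat f_{\rm ad}-f_0\|_n^2\le\frac{3n}2\|f^\circ-f_0\|_n^2+8\sigma^2\dim\mathcal A^\circ+4\chi .$$
By (11), $\mathbb E[\|\hat f_{\rm ad}-f_0\|_n^2\mathbf 1_{\Omega^\circ}]\le C(\Psi+\sigma^2\log\log N/n_0)$.

Finally, apply (4) to each $\operatorname{span}(\mathcal A-f_0)$. This gives $\mathcal E(\hat f_{\rm ad})\le2\|\hat f_{\rm ad}-f_0\|_n^2$ outside an event of probability $2Fe^{-c_1n}\le Cn_0^2e^{-c_1n}$. Markov's inequality completes the proof. ∎

### B.6 Lemmas

**Lemma 1.** *Let $\Xi_i$ be finitely many independent random operators with $0\preceq\Xi_i\preceq LI$. Suppose that $G=\sum_i\mathbb E\,\Xi_i$ has finite trace, and let $\gamma>0$ satisfy $\gamma\ge\|G\|$. For $z\ge1$,*
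$$\mathbb P\Big\{\Big\|\sum_i\Xi_i-G\Big\|>\sqrt{2L\gamma z}+Lz\Big\}\le8\Big(1+\frac{\operatorname{tr}G}\gamma\Big)e^{-z}.$$

*Proof.* In finite dimensions, append one zero coordinate. Apply Fact 1 to $\pm(\Xi_i-\mathbb E\,\Xi_i)$ with $\Sigma=LG\oplus L\gamma$ and $v=L\gamma$. The stated threshold $s$ satisfies $s\ge\sqrt v+L/3$ and $s^2/2\ge z(v+Ls/3)$. In general, compress to $\operatorname{span}(e_1,\dots,e_p)$. The norms of the compressions increase to the full norm as $p\to\infty$. ∎

**Lemma 2 (Few damaged directions).** *Under Assumption 1, let $\lambda\ge C_0\log^2(2N)/N$ with $C_0=C_0(b)$ large enough. Suppose that $k\le m/(1024b)$ or $\tau=T$. There is an event $\Omega_S$, determined by the source covariates and of probability at least $1-1/N$, on which*

*(a) $\frac14I\preceq WAW\preceq\frac54I$;*

*(b) $\dim V\le192\,\tau k$.*

*Proof.* By Cauchy–Schwarz and Markov's inequality,
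$$\mathbb E\big[\langle x^{(t)},u\rangle^2\mathbf 1\{\|x^{(t)}\|>2b\}\big]\le\sqrt b\,\|u\|^2_{\Gamma_t}\sqrt{\frac b{4b^2}}=\frac12\|u\|^2_{\Gamma_t}.$$
Hence $\frac12\alpha_t\Gamma_t\preceq\mathbb ES_t\preceq\alpha_t\Gamma_t$. In particular $\|W(\mathbb ES_t)W\|\le\ell_t$.

Put $L=4b^2/(N\lambda)$, $z=\log(48N^3)$ and $\kappa=Lz$. Choose $C_0$ so that $\kappa z\le10^{-5}$. After truncation, each summand $N^{-1}Wx\otimes Wx$ has norm at most $L$.

We apply Lemma 1 a total of $T+2\le3N$ times. Each application has $\operatorname{tr}G\le b/\lambda\le NL$ and $\gamma\ge L$, so it fails with probability at most $16Ne^{-z}$. Let $\Omega_S$ be the event that none fails. Its probability is at least $1-1/N$.

*Step 1: the pooled design.* Apply Lemma 1 to all observations with $\gamma=1$. It gives $\|W(A-\mathbb EA)W\|\le\sqrt{2\kappa}+\kappa\le1/4$. Since $\frac12I\preceq W(\mathbb EA)W\preceq I$, part (a) follows.

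If $\tau=T$, part (b) follows from $\dim V\le\operatorname{rank}D\le Tk$. We now assume $k\le m/(1024b)$.

*Step 2: sources of large leverage.* Apply Lemma 1 to each source with $\gamma=\ell_t+L$. It gives
$$\|WS_tW\|\le\ell_t+\sqrt{2\kappa(\ell_t+L)}+\kappa\le2\ell_t+3\kappa. \tag{12}$$
We have $0\preceq D_t\preceq S_t$ and $\operatorname{rank}D_t\le k$. Thus $F_1=\sum_{t:\ell_t\ge\kappa}WD_tW$ has trace at most $5\tau k$. It has at most $160\tau k$ eigenvalues above $1/32$.

*Step 3: sources of small leverage.* For $\ell_t<\kappa$, put $\Xi_t=WD_tW\,\mathbf 1\{\|WS_tW\|\le5\kappa\}$. These operators are independent, because each is computed from one source. They equal $WD_tW$ when (12) holds. Their total mean $G$ satisfies $G\preceq W\bar\Gamma W\preceq I$. Lemma 1, with norm bound $5\kappa$ and $\gamma=1$, gives
$$\Big\|\sum_{t:\ell_t<\kappa}\Xi_t-G\Big\|\le\sqrt{10\kappa z}+5\kappa z\le\frac1{32}.$$
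On $\Omega_S$ we therefore have
$$WDW\preceq F_1+G+\tfrac1{32}I. \tag{13}$$

*Step 4: the spectrum of $G$.* Let $Q$ project onto the eigenvectors of $G$ with eigenvalue above $1/16$. This projection is deterministic and has finite rank $d$. Put $\Delta_t=QW(S_t-\mathbb ES_t)WQ$.

The operator $QWD_tWQ$ has rank at most $k$ and is dominated by $QW(\mathbb ES_t)WQ+\Delta_t$. Taking the trace over its range gives
$$\operatorname{tr}(Q\,\Xi_t)\le\operatorname{tr}(QWD_tWQ)\le k\ell_t+\sqrt k\,\|\Delta_t\|_{\rm HS}.$$
Minkowski's inequality and Assumption 1 give $\mathbb E\|QWx^{(t)}\|^4\le b\,(\operatorname{tr}(QW\Gamma_tW))^2$. Truncation only decreases the left side. By independence within the source,
$$\mathbb E\|\Delta_t\|_{\rm HS}\le\frac{\sqrt{n_t}}N\big(\mathbb E\|QWx^{(t)}\|^4\big)^{1/2}\le\sqrt{\frac bm}\ \alpha_t\operatorname{tr}(QW\Gamma_tW).$$
Sum over the sources and use $\operatorname{tr}(QW\bar\Gamma W)\le d$. We obtain
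$$\frac d{16}\le\operatorname{tr}(QG)\le\tau k+\sqrt{\frac{bk}m}\;d\le\tau k+\frac d{32}.$$
Hence $d\le32\tau k$.

*Step 5: counting.* By (13) and Steps 2 and 4, there is a subspace of codimension at most $192\tau k$ on which
$$\langle u,WDWu\rangle\le\big(\tfrac1{32}+\tfrac1{16}+\tfrac1{32}\big)\|u\|^2=\tfrac18\|u\|^2 .$$
If $Wu\in V\setminus\{0\}$, the definition of $V$ and part (a) give
$$\langle u,WDWu\rangle>\tfrac12\langle u,WAWu\rangle\ge\tfrac18\|u\|^2 .$$
So $W^{-1}V$ meets that subspace only at $0$, which proves (b). ∎

**Lemma 3.** *Let $\mathcal A$ be a fixed affine space with $\dim\mathcal A+1\le c_1n$, and let $\hat f$ be a least squares fit over $\mathcal A$ to $n$ target observations. There is an event $\Omega'$ of probability at least $1-2e^{-c_1n}$ such that*
$$\mathbb E[\mathcal E(\hat f)\mathbf 1_{\Omega'}]\le2\inf_{f\in\mathcal A}\mathcal E(f)+\frac{2\sigma^2\dim\mathcal A}n .$$

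*Proof.* Let $P$ project $\mathbb R^n$ onto the evaluation vectors of the direction space of $\mathcal A$. By Pythagoras,
$$\|\hat f-f_0\|_n^2=\min_{f\in\mathcal A}\|f-f_0\|_n^2+\|P\epsilon\|^2/n .$$
The mean of the right side is at most $\inf_{f\in\mathcal A}\mathcal E(f)+\sigma^2\dim\mathcal A/n$. Apply (4) to $\operatorname{span}(\mathcal A-f_0)$. ∎

The last lemma is a form of the continuum Fano inequality of Duchi and Wainwright (2013).

**Lemma 4.** *Let $\theta$ be uniform on $[-1,1]^d$, and suppose that $\mathrm{KL}(P_\theta\|P_0)\le d$ for all $\theta$. For every estimator $\hat\theta$ and $0<\varepsilon<1/5$,*
$$\mathbb P\{\|\hat\theta-\theta\|^2\le\varepsilon d\}\le\frac4{\log(1/(5\varepsilon))}.$$

*Proof.* Call this probability $p$. Let $p_0$ be the probability of the same event when the data are drawn from $P_0$ independently of $\theta$. A ball of radius $\sqrt{\varepsilon d}$ has volume at most $(2\pi e\varepsilon)^{d/2}$, so $p_0\le(5\varepsilon)^{d/2}$. The divergence between the two joint laws is at most $d$. Data processing gives $p\log(1/p_0)-\log2\le d$, and the claim follows. ∎
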